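\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\V}{\mathrm V_0}
\newcommand{\ua}{\underline\alpha}

\begin{document}

\title{\bf Semiparametric Inference for Bayesian Additive Regression Trees beyond Lipschitz Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian additive regression trees (BART) produce step functions, and their contraction theory has been developed for H\"older exponents at most one. This restriction enters the Bernstein--von Mises (BvM) theorem of Breunig, Liu and Yu for the mean of an outcome missing at random. We remove it, keeping their prior and their algorithm. For sparse additive H\"older functions of any smoothness and any fixed number $T$ of trees, we show that the BART posterior contracts at the rate $n^{-1/(2+d_T)}$ up to logarithms, where $d_T$ solves an explicit covering problem. A matching lower bound shows that the exponent is exact for every $T$. For an $\alpha$-smooth function of $q$ covariates with $\alpha\le q$, it tends to the minimax exponent as $T$ grows. We deduce a BvM theorem in total variation under a weaker rate condition on the propensity score. When BART fits both nuisance functions, the theorem allows smooth interactions of every order, whereas the earlier rates are too slow once both functions contain a pairwise interaction. If $d_T<2$, the posterior correction and cross-fitting can be dropped.
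\end{abstract}

\section{Introduction}

Bayesian additive regression trees \citep{CGM} are widely used to fit nuisance functions in missing-data and causal problems. \citet{BLY}, henceforth BLY, give a frequentist justification for this practice. Their procedure, RoBART, combines a BART posterior for the outcome regression with the Bayesian bootstrap, cross-fitting and a correction of each draw. Their main result, Theorem~8, is a Bernstein--von Mises (BvM) theorem for the mean response. If the regression depends on $q$ covariates and is H\"older continuous with exponent $\alpha\le1$, it requires a propensity score estimator with
\begin{equation}\label{eq:old}
\sqrt n\; n^{-\alpha/(2\alpha+q)}\sqrt{\log n}\;\|\widehat\pi-\pi_0\|_\infty\to_{P}0 .
\end{equation}

The restriction $\alpha\le 1$ is costly. However smooth the regression is, \eqref{eq:old} credits BART with at best the rate $n^{-1/(2+q)}$. For large $q$, the propensity score must then be estimated at almost the parametric rate. If it is also fitted by BART, the available rates are too slow as soon as both functions contain an interaction of two covariates. The usual remedy, discussed in Remark~10 of BLY, is to replace the trees by smooth ones.

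We show that this replacement is often unnecessary. A single tree cannot use more than one derivative, but a sum of trees can, and the ordinary BART posterior does so automatically. To each smoothness class and each number $T$ of trees we attach an \emph{effective dimension} $d_T$. For fixed $T$, we prove that the posterior contracts at the rate $n^{-1/(2+d_T)}$ up to logarithms, and no faster on a dense set of regression functions. For example, at $m_0(x)=x_1x_2$ the exact rate, up to logarithms, is
\[
n^{-T/(3T+1)} .
\]
For an $\alpha$-smooth function of $q$ covariates, $d_T$ decreases from $q/\min\{\alpha,1\}$ to $q/\min\{\alpha,q\}$ as $T$ grows. Thus BART can use up to $q$ derivatives.

Our main theorem is a BvM theorem for RoBART, with the BART posterior mean as pilot, in which \eqref{eq:old} is replaced by
\begin{equation}\label{eq:new}
\sqrt n\,(\log n/n)^{1/(2+d_T)}\,\|\widehat\pi-\pi_0\|_{2,\mu_0}\to_{P}0
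\end{equation}
when $T$ is fixed and the number $p$ of covariates satisfies $\log p\lesssim n^{1/3}$. For a smooth regression and enough trees, any propensity rate $n^{-c}$ with $c>1/6$ suffices, whatever $q$ is. The convergence holds in total variation, and the errors need not be Gaussian. If the propensity score is fitted by BART and has effective dimension $d_T'$, the condition holds when $d_Td_T'<4$. If $d_T<2$, the one-step posterior computed on the full sample is also valid.

\textit{Related literature.}
Contraction rates for BART are due to \citet{RP}, \citet{RS} and \citet{JR}, all for H\"older exponents at most one. \citet{LY} reach higher smoothness with soft splits. Semiparametric BvM theorems are given by \citet{Ro} for linear functionals under BART priors, by \citet{RV} and \citet{BLYe} for adjusted priors, and by \citet{Yiu} for one-step posteriors. More recently, \citet{Sert} study a cross-fitted debiased posterior under assumed nuisance rates, and \citet{SW} verify a one-step BvM theorem for soft trees. Frequentist estimators built from higher-order influence functions can be efficient when product-rate conditions fail \citep{Liu}. Our subject is inference with the BART posterior itself.

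Several ideas that we use are known in other settings. Averaging a growing number of trees can reduce bias \citep{AG,MGS,Ra}. Our approximation is instead a sparse-grid construction in the tradition of \citet{Sm}, \citet{Go} and \citet{GSZ}. \citet{DR} show that overlaying a few partitions improves piecewise linear approximation. Least squares over sums of box indicators attains the rate $n^{-1/3}$, up to logarithms, under mixed-variation conditions \citep{BL,FGS,KG}, and \citet{vdL} uses such fits for efficient estimation. Our lower bound counts boxes by the Cauchy--Schwarz argument familiar from \citet{Er} and \citet{Gw}. To our knowledge, the exact dependence of the BART contraction rate on the number of trees is new, as are the resulting BvM theorems.

\textit{Organization.}
Section~\ref{sec:setup} introduces the model and the procedures. Section~\ref{sec:high} gives BvM theorems under high-level assumptions. Section~\ref{sec:prim} contains the main results, and Section~\ref{sec:num} evaluates the exponents. The theorems are proved in Appendix~\ref{app:main}, using auxiliary results from Appendix~\ref{app:aux} and results on sums of trees from Appendix~\ref{app:trees}.

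\textit{Notation.}
We write $\Pn$ for the empirical measure, $\|\cdot\|_n$ and $\|\cdot\|_{2,\mu_0}$ for the norms of $L^2(\Pn)$ and $L^2(\mu_0)$, and $d_{TV}$ for total variation distance. The symbols $O_P$, $o_P$ and $\to_P$ refer to the joint law of the data and the posterior draws. Inequalities between vectors are coordinatewise, and $[0,u]=\{v:0\le v\le u\}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line; $a\lesssim b$ means $a\le Cb$.

\section{Setup and Implementation}\label{sec:setup}

\subsection{The Model}

We observe i.i.d.\ vectors $Z_i=(R_iY_i,R_i,X_i)$, $i\le n$, collected in $Z^{(n)}$. The indicator $R\in\{0,1\}$ records whether $Y$ is observed, and $X\in[0,1]^p$ has law $\mu_0$. The target is $\chi_0=\E_0[Y]$. Put
\[
m_0(x)=\E_0[Y\mid X=x],\qquad \pi_0(x)=P_0(R=1\mid X=x),\qquad \gamma_0(r,x)=r/\pi_0(x),
\]
and $U=Y-m_0(X)$. Define the augmented score
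\[
\psi_{m,\gamma}(Z)=m(X)+\gamma(R,X)\{Y-m(X)\},\qquad \psi_0=\psi_{m_0,\gamma_0}.
\]
The efficiency bound is $\V=\mathrm{Var}_0\,\psi_0(Z)$. We center at $\widehat\chi=\Pn\psi_0$, from which every efficient estimator differs by $o_P(n^{-1/2})$. The dimension $p$ and the law $P_0$ may change with $n$, but the constants in our assumptions may not.

A prior $\Pi$ on $m$ is updated with a working likelihood $\prod_if_m(Y_i\mid X_i)^{R_i}$. We say that a posterior draw $\chi$ of the mean response \emph{satisfies the BvM theorem} if
\begin{equation}\label{eq:bvm}
d_{TV}\Big(\mathcal L_\Pi\big(\sqrt n(\chi-\widehat\chi)\mid Z^{(n)}\big),\,N(0,\V)\Big)\to_P0 .
\end{equation}
Under Assumption~\ref{as:id} below, $\widehat\chi$ is asymptotically normal, so \eqref{eq:bvm} gives equal-tailed credible intervals their nominal coverage in the limit.

\subsection{Motivation: What a Second Tree Can Do}

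A single tree with $N$ leaves approximates $x_1x_2$ with an error of order $N^{-1/2}$. Let $[x]_J$ denote $x$ rounded up to a multiple of $1/J$. Then
\[
x_1x_2=x_1[x_2]_J+[x_1]_J\big(x_2-[x_2]_J\big)+\big(x_1-[x_1]_J\big)\big(x_2-[x_2]_J\big).
\]
The last term is at most $J^{-2}$. In the first two terms, round the remaining free variable to a multiple of $J^{-2}$. They become step functions on grids of shape $J^2\times J$ and $J\times J^2$. Two trees with $N=J^3$ leaves each therefore achieve the error $3N^{-2/3}$. The gain comes from adding partitions whose cells have different shapes. Section~\ref{sec:prim} determines the largest gain possible with $T$ trees.

\subsection{The One-step and Cross-fitted Procedures}

The Bayesian-bootstrap weights are $W_i=e_i/\sum_{j\le n}e_j$, where the $e_i$ are independent standard exponentials. Given $\widehat\pi$, let $\widehat\gamma(r,x)=r/\widehat\pi(x)$. The one-step posterior is the conditional law of
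\begin{equation}\label{eq:os}
\chi^{\mathrm{os}}=\sum_{i=1}^nW_i\,\psi_{m,\widehat\gamma}(Z_i),\qquad m\sim\Pi(\cdot\mid Z^{(n)}).
\end{equation}
In \citet{Yiu}, $\widehat\pi$ is itself drawn from a posterior for the propensity score.

RoBART is Algorithm~2 of BLY. Divide the sample into a fixed number $K\ge2$ of folds $I_k$ of size $n/K$, with empirical measures $\mathbb P_{n,k}$. For each $k$, compute pilots $\widehat m^{(-k)}$ and $\widehat\pi^{(-k)}$ from the other folds. Draw $m^k$ from the posterior given fold $k$, and draw weights $(W_i^k)_{i\in I_k}$, independently across folds. By the identity in Corollary~5 of BLY, the corrected draw is $\check\chi=K^{-1}\sum_k\check\chi^k$, where
\begin{equation}\label{eq:robart}
\check\chi^k=\widehat\chi^k+\sum_{i\in I_k}\Big(W_i^k-\frac Kn\Big)\psi_{m^k,\widehat\gamma^{(-k)}}(Z_i),
\qquad
\widehat\chi^k=\mathbb P_{n,k}\,\psi_{\widehat m^{(-k)},\widehat\gamma^{(-k)}} .
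\end{equation}
Its posterior mean is the double machine learning estimator $\widehat\chi_{\mathrm{DML}}=K^{-1}\sum_k\widehat\chi^k$ of \citet{DML}. In their implementation, BLY take $\widehat m^{(-k)}$ to be the BART posterior mean.

\section{BvM Theorems under High-level Conditions}\label{sec:high}

This section reduces \eqref{eq:bvm} to statements about rates. The arguments are variants of standard ones and apply to general priors.

\begin{assumption}[Identification and Moments]\label{as:id}
The variables $Y$ and $R$ are independent given $X$, and $\pi_0\ge c$. Moreover, $\|m_0\|_\infty\le C$, $\E_0[U^4\mid X]\le C$ and $\V\ge c$.
\end{assumption}

In both theorems below, $a_n$ and $r_n$ tend to zero and satisfy $\sqrt n\,a_nr_n\to0$.

\begin{theorem}\label{thm:highcf}
Let Assumption~\ref{as:id} hold. Suppose that, for each $k$,
\begin{equation}\label{eq:pilot}
\|1/\widehat\pi^{(-k)}\|_\infty=O_P(1),\qquad \|\widehat\pi^{(-k)}-\pi_0\|_{2,\mu_0}=O_P(r_n),
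\end{equation}
that $\|\widehat m^{(-k)}-m_0\|_{2,\mu_0}=O_P(a_n)$, and that $\mathbb P_{n,k}(m^k-m_0)^2\to_P0$. Then $\widehat\chi_{\mathrm{DML}}=\widehat\chi+o_P(n^{-1/2})$, and $\check\chi$ satisfies \eqref{eq:bvm}.
\end{theorem}

Because the proof starts from \eqref{eq:robart}, it avoids the complexity conditions in Assumption~3 of BLY. For the one-step posterior we must also control the bias term that they identify,
\[
b(m)=\Pn[(1-\gamma_0)(m-m_0)].
\]

\begin{theorem}\label{thm:highos}
Let Assumption~\ref{as:id} hold, and let the prior be supported on uniformly bounded functions. Let $\widehat\pi$ depend only on $(R_i,X_i)_{i\le n}$ and on independent randomization. If $\|\widehat\gamma-\gamma_0\|_n=O_P(r_n)$, $\|m-m_0\|_n=O_P(a_n)$ and $b(m)=o_P(n^{-1/2})$, then $\chi^{\mathrm{os}}$ satisfies \eqref{eq:bvm}.
\end{theorem}

\section{A BvM Theorem for Smooth Regressions under Primitive Conditions}\label{sec:prim}

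\subsection{The Tree Prior}

A split-net gives a finite set of candidate split points for each coordinate. A tree is grown from the root $[0,1]^p$, which has depth zero, after drawing $\vartheta\sim\mathrm{Dir}(\zeta/p^\xi,\dots,\zeta/p^\xi)$. A node at depth $\delta$ is selected for splitting with probability $\nu^{\delta+1}$. If it is selected, a coordinate $j$ is drawn from $\vartheta$, and a point $\tau$ is drawn uniformly from the candidates for $j$ interior to the node. The children are $\{x_j\le\tau\}$ and $\{x_j>\tau\}$. A node is a leaf if it is not selected or if there is no such candidate. The leaves receive independent heights with density $\phi$.

Let $g^1,\dots,g^T$ be independent step functions generated in this way. The prior $\Pi$ is the law of
\[
m=\Psi(g^1+\dots+g^T),
\]
where the link $\Psi$ is a fixed Lipschitz map from $\mathbb R$ to a compact interval $\mathcal I$. If $T$ is fixed and $\phi$ has compact support, $\Psi$ can be taken to be the identity on an interval that contains all values involved. We call this the \emph{untransformed} case. It is the prior in Assumption~6 of BLY. The link lets us also treat binary responses, Gaussian heights and a growing number of trees.

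\subsection{Primitive Conditions and the Effective Dimension}

For $\alpha>0$, let $\ua$ be the largest integer strictly below $\alpha$. The norm $\|g\|_{C^\alpha}$ is the maximum of the supremum norms of the partial derivatives of order at most $\ua$ and the $(\alpha-\ua)$-H\"older constants of those of order $\ua$.

Fix exponents $\alpha_s>0$ and sets $\mathcal S_s$ of $q_s\ge1$ coordinates, for $s=1,\dots,T_0$. Label the coordinates so that $\bigcup_s\mathcal S_s=\{1,\dots,q\}$, and put $\bar q=\max_sq_s$. Let $\mathcal F$ be the class of sums $g_0=\sum_sg_{0s}$ in which $g_{0s}\in C^{\alpha_s}$ depends only on the coordinates in $\mathcal S_s$. The prior uses neither the sets nor the exponents.

\begin{assumption}[Outcome Model]\label{as:model}
We have $m_0=\Psi(g_0)$, where $g_0\in\mathcal F$ and $\max_s\|g_{0s}\|_{C^{\alpha_s}}\le B$. One of the following holds.
(G) The working density $f_m(\cdot\mid x)$ is that of $N(m(x),1)$, and $\E_0[e^{tU}\mid X]\le e^{t^2/2}$ for all $t\in\mathbb R$.
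(B) The outcome is binary, $f_m(\cdot\mid x)$ is Bernoulli with mean $m(x)$, and $\mathcal I\subset(0,1)$.
\end{assumption}

\begin{assumption}[Split-net]\label{as:net}
Each coordinate has at most $n^C$ candidates, and every subinterval of $[0,1]$ of length $C/n$ contains one of them.
\end{assumption}

\begin{assumption}[Prior Parameters]\label{as:prior}
The constants satisfy $\nu\in(0,1/2)$, $\zeta>0$ and $\xi>1$, and $1\le T\le(\log n)^C$. The density $\phi$ satisfies $\int_{|\beta|>t}\phi\le Ce^{-ct}$ for $t>0$. It is bounded away from zero on $[-M_0-1,M_0+1]$, where $M_0$ is the constant in \eqref{eq:M0}, which depends only on $B$ and $(\alpha_s,q_s)_{s\le T_0}$.
\end{assumption}

\begin{remark}[On the Assumptions]
Case (G) includes the standard normal errors of BLY and allows heteroscedastic, non-Gaussian errors. BLY assume that the split-net supports a good approximation. We impose the explicit spacing condition in Assumption~\ref{as:net} instead, and a regular grid satisfies it. Some lower bound on $\phi$ is needed for the prior to reach the truth. Ours holds for every Gaussian density and for a uniform density on a wide enough interval. We do not require $T\ge T_0$.
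\end{remark}

For $v\in[0,\infty)^q$, let $v_{(1)}\ge v_{(2)}\ge\cdots$ be its ordered entries, with $v_{(l)}=0$ for $l>q$. Define
\[
w_\alpha(v)=v_{(1)}+\dots+v_{(\ua)}+(\alpha-\ua)\,v_{(\ua+1)} .
\]
This function is nondecreasing and positively homogeneous. Its role is that a mixed difference of a $C^\alpha$ function, with step $2^{-v_j}$ in each direction $j$ with $v_j>0$, is $O(2^{-w_\alpha(v)})$.

\begin{definition}\label{def:d}
Let $\mathcal V_s$ be the set of $v\in[0,\infty)^q$ that vanish outside $\mathcal S_s$ and satisfy $w_{\alpha_s}(v)\le1$. The effective dimension of $\mathcal F$ for $T$ trees is
\[
d_T=\min\Big\{\max_{t\le T}\|u^t\|_1:\ u^1,\dots,u^T\in[0,\infty)^q,\quad \bigcup_{s\le T_0}\mathcal V_s\subset\bigcup_{t\le T}[0,u^t]\Big\}.
\]
\end{definition}

The minimum exists by compactness. To reach the accuracy $2^{-\ell}$, an ensemble must represent all scales in $\ell\bigcup_s\mathcal V_s$. A grid with $2^{\ell u_j}$ intervals along coordinate $j$ represents the scales in $\ell[0,u]$ and has $2^{\ell\|u\|_1}$ cells.

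\begin{proposition}\label{prop:d}
The sequence $d_T$ is nonincreasing and bounded below by $d_\infty:=\max_sq_s/\min\{\alpha_s,q_s\}\ge1$. Moreover:
\begin{enumerate}
\item[(i)] If $T\ge T_0$, then $d_T\le\max_sq_s/\min\{\alpha_s,1\}$, with equality when all $\alpha_s\le1$.
\item[(ii)] If $J\ge1$ is an integer and $T\ge\sum_s\binom{J+q_s-2}{q_s-1}$, then $d_T\le d_\infty\{1+(\bar q-1)/J\}$. In particular, $d_T\to d_\infty$.
\item[(iii)] For one component with $q\ge2$ and $\alpha>1$, we have $d_1=q$ and $d_2\le q-1+1/\min\{\alpha,2\}$. If $q=2$ and $\alpha\ge2$, then $d_T=1+1/T$.
\end{enumerate}
\end{proposition}

\subsection{The Exact Contraction Exponent}

Set
\begin{equation}\label{eq:eps}
\varepsilon_n=T^{q+1}\bigg\{\Big(\frac{\log n}{n}\Big)^{1/(2+d_T)}+\sqrt{\frac{\log p}{n}}\bigg\}.
\end{equation}
We assume from now on that $\varepsilon_n\to0$. The leading factor is a constant when $T$ is fixed.

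\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:id}--\ref{as:prior} hold.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, with probability tending to one,
\[
\Pi\Big(\|m-m_0\|_{2,\mu_0}^2+\|m-m_0\|_n^2+|b(m)|>C\varepsilon_n^2\ \Big|\ Z^{(n)}\Big)\le\frac1n .
\]
In particular, the posterior mean $\bar m$ satisfies $\|\bar m-m_0\|_{2,\mu_0}=O_P(\varepsilon_n)$.
\item[(ii)] There is a dense subset $\mathcal F^*$ of $\mathcal F$, not depending on $T$, with the following property. Consider the untransformed case with $\log p\lesssim n^{d_T/(2+d_T)}$. Suppose that the first $q$ covariates have a conditional density, given the others, that is at least $c$ on $[0,1]^q$. Then for each fixed $m_0\in\mathcal F^*$ there is a constant $C$ such that
\[
\Pi\Big(\|m-m_0\|_{2,\mu_0}\le n^{-1/(2+d_T)}(\log n)^{-C}\ \Big|\ Z^{(n)}\Big)\to_P0 .
\]
If $T_0=1$ and $\alpha_1\ge q$, then $\mathcal F^*$ contains $x_1x_2\cdots x_q$.
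\end{enumerate}
\end{theorem}

Density refers to the H\"older norms of the components. The lower bound rests on Lemma~\ref{lem:lower}, which applies to arbitrary partitions into boxes. Adapting the splits to the function therefore cannot improve the exponent obtained from grids.

\begin{remark}[Minimax Rates]
Suppose that $\log p\lesssim n^{1/3}$ and $\alpha_s\le q_s$ for all $s$. If $T\ge T_0(\log n)^{\bar q-1}$, Proposition~\ref{prop:d}(ii) gives $d_T-d_\infty\lesssim1/\log n$. Then $\varepsilon_n$ equals $\max_sn^{-\alpha_s/(2\alpha_s+q_s)}$ up to a power of $\log n$. No estimator has a better exponent over this class \citep{St}.
\end{remark}

\subsection{The Main BvM Theorem}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:id}--\ref{as:prior} hold, and let $\sqrt n\,\varepsilon_nr_n\to0$, with $\varepsilon_n$ as in \eqref{eq:eps}.
\begin{enumerate}
\item[(i)] Let $\widehat m^{(-k)}$ be the BART posterior mean computed outside fold $k$, and let the propensity pilots satisfy \eqref{eq:pilot}. Then $\widehat\chi_{\mathrm{DML}}=\widehat\chi+o_P(n^{-1/2})$ and
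\[
d_{TV}\Big(\mathcal L_\Pi\big(\sqrt n(\check\chi-\widehat\chi)\mid Z^{(n)}\big),\,N(0,\V)\Big)\to_P0 .
\]
The same holds for any other outcome pilot with an $L^2(\mu_0)$ rate $a_n\to0$ such that $\sqrt n\,a_nr_n\to0$.
\item[(ii)] Suppose also that $\sqrt n\,\varepsilon_n^2\to0$, as is the case when $T$ is fixed, $d_T<2$ and $\log p=o(\sqrt n)$. Let $\widehat\pi$ depend only on $(R_i,X_i)_{i\le n}$ and on independent randomization, with $\|\widehat\gamma-\gamma_0\|_n=O_P(r_n)$. Then the full-sample draw $\chi^{\mathrm{os}}$ satisfies \eqref{eq:bvm}.
\end{enumerate}
\end{theorem}

For fixed $T\ge T_0$ and exponents at most one, Proposition~\ref{prop:d}(i) shows that part (i) recovers Theorem~8 of BLY under our explicit conditions on the split-net and the heights. Even there it weakens the norm on the propensity error and strengthens the mode of convergence. For smoother functions the requirement on the propensity score is relaxed by a power of $n$. By Proposition~\ref{prop:d}(iii), for one component with $q\ge2$ this happens for every $\alpha>1$ and every $T\ge2$.

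When both nuisance functions are fitted by BART, no rate has to be assumed.

\begin{corollary}\label{cor:both}
Let Assumptions~\ref{as:id}--\ref{as:prior} hold with $T$ fixed and $\log p\lesssim n^{1/3}$. Suppose that the regression of $R$ on $X$ satisfies Assumptions~\ref{as:model}(B), \ref{as:net} and \ref{as:prior} for its own link and a class with effective dimension $d_T'$. If
\[
d_T\,d_T'<4,
\]
then RoBART with the two BART posterior means as pilots satisfies \eqref{eq:bvm}. If also $d_T<2$, so does the one-step posterior \eqref{eq:os} with $\widehat\pi$ drawn from its full-sample BART posterior.
\end{corollary}

Suppose, for instance, that both functions depend on $q$ covariates and have smoothness $\alpha,\alpha'\le q$. The corollary applies for all sufficiently large fixed $T$ whenever $\sqrt{\alpha\alpha'}>q/2$. This is the condition that Remark~10 of BLY states for soft trees. With exponents capped at one, it could hold only for $q=1$.

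\section{Numerical Values of the Exponents}\label{sec:num}

Table~\ref{tab} evaluates Proposition~\ref{prop:d}(ii) for one component with $\alpha\ge q$ and the customary choice $T=200$. With this number of trees, both conclusions of Corollary~\ref{cor:both} hold for smooth functions of up to five covariates. The entries are asymptotic exponents, and the constants depend on $T$.

\begin{table}[ht]
\centering
\caption{Guaranteed rate of BART, and rate that the propensity pilot must beat, for $T=200$ and $\log p\lesssim n^{1/3}$. An entry $a$ in the last four columns stands for $n^{-a}$, up to logarithms.}\label{tab}
\medskip
\begin{tabular}{ccccccc}
\toprule
&&&\multicolumn{2}{c}{Outcome regression}&\multicolumn{2}{c}{Propensity score}\\
\cmidrule(lr){4-5}\cmidrule(lr){6-7}
$q$&$J$&Bound on $d_T$&BLY&Theorem~\ref{thm:rate}&\eqref{eq:old}&\eqref{eq:new}\\
\midrule
2&200&$201/200$&0.250&0.333&0.250&0.167\\
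3&19&$21/19$&0.200&0.322&0.300&0.178\\
4&9&$4/3$&0.167&0.300&0.333&0.200\\
5&6&$5/3$&0.143&0.273&0.357&0.227\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The number of trees determines how much smoothness a BART posterior can use. We have found the exact contraction exponent for every fixed number of trees and used it to extend the BvM theorem of BLY to smooth interactions of any order. Our lower bound concerns the posterior draws of the regression function. We do not claim that the posterior mean obeys the same bound, or that the product-rate condition is necessary for \eqref{eq:bvm}.

\appendix

\section{Proofs of the Theorems}\label{app:main}

With $h=m-m_0$, we have the identity
\begin{equation}\label{eq:dec}
\psi_{m,\gamma}-\psi_0=(1-\gamma_0)h+(\gamma-\gamma_0)U-(\gamma-\gamma_0)h .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:highcf}]
Fix $k$ and condition on the other folds. Evaluate \eqref{eq:dec} at the pilots. The first two terms have mean zero and second moments $O_P(a_n^2)$ and $O_P(r_n^2)$. The third has first absolute moment $O_P(a_nr_n)$. Hence $\widehat\chi^k=\mathbb P_{n,k}\psi_0+o_P(n^{-1/2})$, which proves the first claim.

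Next evaluate \eqref{eq:dec} at $(m^k,\widehat\gamma^{(-k)})$. It equals $(1-\widehat\gamma^{(-k)})(m^k-m_0)+(\widehat\gamma^{(-k)}-\gamma_0)U$, and both summands tend to zero in $L^2(\mathbb P_{n,k})$ in probability. By \eqref{eq:robart} and Lemma~\ref{lem:bb}, the conditional law of $\sqrt{n/K}\,(\check\chi^k-\mathbb P_{n,k}\psi_0)$ is within $o_P(1)$ of $N(0,\V)$ in total variation. These $K$ variables are independent given the data, and their sum divided by $\sqrt K$ is $\sqrt n(\check\chi-\widehat\chi)$. Total variation is subadditive over independent coordinates, so \eqref{eq:bvm} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:highos}]
Given $(R_i,X_i)_{i\le n}$ and $\widehat\pi$, the errors $U_i$ are independent and centered, with bounded variances. Thus $\Pn[(\widehat\gamma-\gamma_0)U]=O_P(r_n/\sqrt n)$ and $\|(\widehat\gamma-\gamma_0)U\|_n=O_P(r_n)$. By \eqref{eq:dec} and the Cauchy--Schwarz inequality,
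\[
\Pn\psi_{m,\widehat\gamma}-\widehat\chi=b(m)+O_P(r_n/\sqrt n+a_nr_n)=o_P(n^{-1/2}).
\]
Since $h$ is bounded, also $\|\psi_{m,\widehat\gamma}-\psi_0\|_n=O_P(a_n+r_n)$. Apply Lemma~\ref{lem:bb} with $F_i=\psi_{m,\widehat\gamma}(Z_i)$ and $c_n=\Pn\psi_{m,\widehat\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) We follow the scheme of \citet{GGV}. Let $\lambda_m=R\log(f_m/f_{m_0})(Y\mid X)$ and $\Lambda(m)=\sum_i\lambda_m(Z_i)$. For functions $m,m'$ with values in $\mathcal I$,
\begin{gather}
P_0e^{\lambda_m}\le1,\qquad P_0e^{\lambda_m/2}\le1-c_1\|h\|_{2,\mu_0}^2,\label{eq:lik1}\\
|P_0\lambda_m|+P_0\lambda_m^2\lesssim\|h\|_{2,\mu_0}^2,\qquad |\lambda_m-\lambda_{m'}|\lesssim(1+|Y|)\|m-m'\|_\infty,\label{eq:lik2}
\end{gather}
for some $c_1>0$. In case (G), $\lambda_m=R(Uh-h^2/2)$, and the conditional means of $e^{\lambda_m}$ and $e^{\lambda_m/2}$ given $X$ and $R=1$ are at most $1$ and $e^{-h^2/8}$. In case (B) they are at most $1$ and $1-h^2/4$. Overlap and the boundedness of $h$ give \eqref{eq:lik1}. The bounds \eqref{eq:lik2} are immediate in case (G) and follow by Taylor expansion on $\mathcal I$ in case (B).

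Put $\kappa_n=n\varepsilon_n^2/T^2$, and let $\Pi_*$ be the prior conditioned on the set in Lemma~\ref{lem:prior}(i). By \eqref{eq:lik2}, the mean and the variance of $\int\Lambda\,d\Pi_*$ are $O(\kappa_n)$. Jensen's and Chebyshev's inequalities give a constant $C_1$ such that, with probability tending to one,
\begin{equation}\label{eq:den}
\int e^{\Lambda}\,d\Pi\ge e^{-C_1\kappa_n}.
\end{equation}
Take $\mathcal M_n$ and its net $\mathcal N_n$ from Lemma~\ref{lem:prior}(ii) with $A=C_1+2$. By \eqref{eq:lik1} and Markov's inequality, $\int_{\mathcal M_n^c}e^\Lambda d\Pi\le e^{-(C_1+1)\kappa_n}$ with probability tending to one.

If $\|m-m_0\|_{2,\mu_0}>M\varepsilon_n$, the second bound in \eqref{eq:lik1} yields
\[
P_0\big(\Lambda(m)>-c_1M^2n\varepsilon_n^2\big)\le e^{-c_1M^2n\varepsilon_n^2/2}.
\]
Since $\log|\mathcal N_n|\lesssim n\varepsilon_n^2$, for large $M$ the union of these events over $\mathcal N_n$ has vanishing probability. By \eqref{eq:lik2}, moving from a point of $\mathcal M_n$ to its nearest net point changes $\Lambda$ by $O_P(1)$, uniformly. Let
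\[
\mathcal H_n=\{m\in\mathcal M_n:\|m-m_0\|_{2,\mu_0}\le2M\varepsilon_n\}.
\]
For large $M$ we obtain $\sup_{\mathcal M_n\setminus\mathcal H_n}\Lambda\le-(C_1+1)\kappa_n$ with probability tending to one. Together with \eqref{eq:den}, this gives, with probability tending to one,
\begin{equation}\label{eq:H}
\Pi(\mathcal H_n^c\mid Z^{(n)})\le2e^{-\kappa_n}\le1/n .
\end{equation}

Consider a net point with $\|h\|_{2,\mu_0}\le3M\varepsilon_n$. The variables $h^2$ and $(1-\gamma_0)h$ are bounded, and their means and variances are $O(\varepsilon_n^2)$. By Bernstein's inequality, $\|h\|_n^2+|b(m)|$ exceeds $M'\varepsilon_n^2$ with probability at most $4e^{-cM'n\varepsilon_n^2}$, for all large $M'$. Take a union bound over these net points. Passing from the net to $\mathcal H_n$ costs $O(1/n)$, so the first claim follows from \eqref{eq:H}. Finally, Jensen's inequality and \eqref{eq:H} give $\|\bar m-m_0\|_{2,\mu_0}\le2M\varepsilon_n+C/n$.

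(ii) Let $\mathcal F^*$ be the set of nondegenerate functions of Definition~\ref{def:nd}. By Lemma~\ref{lem:dense}, it is dense and contains the stated example. Here $\kappa_n\lesssim n^{d_T/(2+d_T)}(\log n)^{2/3}$. For large $n$, each member of $\mathcal M_n$ is therefore a sum of $T$ trees with at most $N=\lceil n^{d_T/(2+d_T)}\log n\rceil$ leaves each. Fix the last $p-q$ coordinates. Each tree then induces a partition of $[0,1]^q$ into at most $N$ boxes. Apply Lemma~\ref{lem:lower}, use the lower bound on the conditional density, and integrate over the fixed coordinates. This gives
\[
\inf_{m\in\mathcal M_n}\|m-m_0\|_{2,\mu_0}\ge\inf_{m\in\mathcal M_n}\int|m-m_0|\,d\mu_0\ge cN^{-1/d_T}(\log N)^{-C}.
\]
The claim follows because $\Pi(\mathcal M_n\mid Z^{(n)})\to_P1$ by \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sqrt n\,\varepsilon_n\to\infty$, we have $r_n\to0$. Replacing $n$ by $n/K$ or $n-n/K$ preserves the assumptions and changes $\varepsilon_n$ by a bounded factor. Theorem~\ref{thm:rate}(i) therefore shows that the posterior mean pilot has rate $\varepsilon_n$ and that $\mathbb P_{n,k}(m^k-m_0)^2=O_P(\varepsilon_n^2)$. Part (i) follows from Theorem~\ref{thm:highcf}. On the full sample, Theorem~\ref{thm:rate}(i) gives $\|m-m_0\|_n=O_P(\varepsilon_n)$ and $b(m)=O_P(\varepsilon_n^2)$. Part (ii) follows from Theorem~\ref{thm:highos}.
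\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
Apply Theorem~\ref{thm:rate}(i) with $R$ as a binary outcome that is always observed. The posterior mean in $L^2(\mu_0)$ and a posterior draw in $L^2(\Pn)$ both have the rate $r_n=(\log n/n)^{1/(2+d_T')}$. Both are bounded away from zero. The inequality $d_Td_T'<4$ is equivalent to $(2+d_T)^{-1}+(2+d_T')^{-1}>1/2$, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

We use the following result of \citet[Proposition~2]{CS}. If laws with log-concave densities converge weakly to a law with a density, then they converge in total variation.

\begin{lemma}\label{lem:bb}
Let Assumption~\ref{as:id} hold. Let $\mathcal G$ be a $\sigma$-field, independent of the weights, with respect to which $Z^{(n)}$, $c_n$ and $F_1,\dots,F_n$ are measurable. Suppose that $n^{-1}\sum_i\{F_i-\psi_0(Z_i)\}^2\to_P0$ and $\sqrt n(c_n-\widehat\chi)\to_P0$. Then the conditional law of
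\[
\sqrt n\Big\{c_n+\sum_i(W_i-1/n)F_i-\widehat\chi\Big\},
\]
given any sub-$\sigma$-field of $\mathcal G$, is within $o_P(1)$ of $N(0,\V)$ in total variation.
\end{lemma}

\begin{proof}
Put $\widetilde F_i=F_i-n^{-1}\sum_jF_j$. The fourth moment of $\psi_0$ is bounded, so $n^{-1}\sum_i\widetilde F_i^2-\V\to_P0$ and $\max_i\widetilde F_i^2/n\to_P0$. Every subsequence has a further subsequence along which $\V$ converges, and along which these two limits and $\sqrt n(c_n-\widehat\chi)\to0$ hold almost surely. The variable of interest equals
\[
\sqrt n(c_n-\widehat\chi)+\frac{n^{-1/2}\sum_i(e_i-1)\widetilde F_i}{n^{-1}\sum_ie_i}.
\]
Given $\mathcal G$, it converges weakly to the normal limit by the theorems of Lindeberg and Slutsky. For large $n$ it is a nonconstant affine function of a uniform point of the simplex, so it has a log-concave density. The convergence therefore holds in total variation. Convexity and boundedness of $d_{TV}$ extend the conclusion to sub-$\sigma$-fields.
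\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:d}]
Monotonicity is clear. For $v$ supported in $\mathcal S_s$ we have $w_{\alpha_s}(v)\ge\|v\|_1\min\{\alpha_s,q_s\}/q_s$, with equality when $v$ is constant on $\mathcal S_s$. Thus $d_\infty$ is the maximum of $\|v\|_1$ over $\bigcup_s\mathcal V_s$, and $d_T\ge d_\infty$.

(i) On $\mathcal V_s$ every coordinate is at most $1/\min\{\alpha_s,1\}$, so one box per component gives the bound. It equals $d_\infty$ when all $\alpha_s\le1$.

(ii) Let $v\in\mathcal V_s$ be nonzero. For $j\in\mathcal S_s$ put $z_j=\max\{1,\lceil Jv_j/d_\infty\rceil\}$. Then $z_j\le Jv_j/d_\infty+1$, strictly when $v_j>0$, so $\sum_jz_j\le J+q_s-1$. Hence $\mathcal V_s$ is covered by the boxes $[0,d_\infty z/J]$, where $z$ ranges over the vectors of positive integers on $\mathcal S_s$ with sum $J+q_s-1$. There are $\binom{J+q_s-2}{q_s-1}$ of these.

(iii) The set $\mathcal V_1$ contains the unit vectors and lies in $[0,1]^q$, so $d_1=q$. Each of its points has $\min\{v_1,v_2\}\le1/\min\{\alpha,2\}$, which gives the cover by two boxes. If $q=2$ and $\alpha\ge2$, then $\mathcal V_1$ is the triangle $v_1+v_2\le1$. A box $[0,u]$ meets its hypotenuse only where $1-u_2\le v_1\le u_1$. Covering the hypotenuse thus requires $T(d_T-1)\ge1$. Part (ii) with $J=T$ gives the reverse inequality.
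\end{proof}

\section{Technical Results for Sums of Trees}\label{app:trees}

\subsection{Approximation and Prior Mass}

Define
\begin{equation}\label{eq:M0}
M_0=B\sum_{s\le T_0}8^{q_s}\sum_v2^{-w_{\alpha_s}(v)},
\end{equation}
where $v$ runs over the nonnegative integer vectors supported in $\mathcal S_s$. The sum is finite because $w_\alpha(v)\ge\min\{\alpha,1\}\max_jv_j$.

\begin{lemma}\label{lem:approx}
Let Assumptions~\ref{as:model} and \ref{as:net} hold, and let $\ell=\ell_n>0$ satisfy $2^{\ell d_T}=o(n)$. For large $n$ there are trees $g^1,\dots,g^T$ on the split-net such that
\[
\Big\|g_0-\sum_{t\le T}g^t\Big\|_\infty\le CT^q2^{-\ell}.
\]
Each tree has depth at most $\ell d_T$, splits only on the first $q$ coordinates, and has heights in $[-M_0,M_0]$.
\end{lemma}

\begin{proof}
\emph{Grids.} Let $u^1,\dots,u^T$ attain the minimum in Definition~\ref{def:d}, and put $\rho_j^t=\lfloor\ell u_j^t\rfloor$. In each coordinate, move every dyadic point of $(0,1)$ of level at most $\ell d_T$ to a nearest candidate. For large $n$ the points remain interior and strictly ordered. They define nested partitions of $[0,1]$, in which level $a$ has $2^a$ right-closed intervals of length at most $2^{1-a}$. The product grid with level $\rho^t_j$ in coordinate $j$ is obtained by successive binary splits. It is a tree partition of depth $\|\rho^t\|_1\le\ell d_T$.

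\emph{Decomposition.} Let $Q_{j,a}$ be the operator that replaces the argument $x_j$ of a function by the right endpoint of its level-$a$ interval. Let $Q_{j,\infty}$ be the identity. List the distinct elements of $\{0,\rho_j^1,\dots,\rho_j^T,\infty\}$ in increasing order. The identity is the sum of $Q_{j,0}$ and the differences $Q_{j,a'}-Q_{j,a}$ over consecutive elements $a<a'$. Give $Q_{j,0}$ the label $v_j=0$, and give $Q_{j,a'}-Q_{j,a}$ the label $v_j=a+1$. Multiplying these decompositions over $j\in\mathcal S_s$ yields
\[
g_{0s}=\sum_vD_vg_{0s}.
\]
There are at most $(T+2)^{q_s}$ terms, and their labels $v$ are distinct integer vectors supported in $\mathcal S_s$.

\emph{Size of a term.} Each value of $D_vg_{0s}$ is a mixed first difference of $g_{0s}$ in the directions with $v_j>0$, with steps at most $4\cdot2^{-v_j}$. Order these directions by decreasing $v_j$. Write the differences in the first $\ua_s$ directions, or in all of them if there are fewer, as integrals of a mixed derivative. If a direction remains, apply the H\"older condition to the next one and the triangle inequality to the rest. This gives
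\begin{equation}\label{eq:block}
\|D_vg_{0s}\|_\infty\le8^{q_s}B\,2^{-w_{\alpha_s}(v)} .
\end{equation}

\emph{Assignment to trees.} Suppose that $w_{\alpha_s}(v)\le\ell$. Then $v/\ell\in\mathcal V_s$, so $v\le\ell u^t$ for some $t$. As $v$ is an integer vector, $v\le\rho^t$. If the $j$-th factor of $D_v$ is $Q_{j,a'}-Q_{j,a}$, then $a<\rho_j^t$. Since $\rho^t_j$ belongs to the list and $a'$ follows $a$, we get $a'\le\rho_j^t$. Thus $D_vg_{0s}$ is constant on the cells of grid $t$. Assign the term to one such $t$, and let $g^t$ be the sum of the terms assigned to $t$. By \eqref{eq:block}, $\|g^t\|_\infty\le M_0$. Every unassigned term is at most $C2^{-\ell}$, and there are at most $T_0(T+2)^q$ of them.
\end{proof}

The prior calculations in the next lemma are of the kind used by \citet{RS} and \citet{JR}. Recall that $\kappa_n=n\varepsilon_n^2/T^2$. Since $d_T\ge1$, we have $\max\{n^{1/3},\log p\}\le\kappa_n=o(n)$ for large $n$.

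\begin{lemma}\label{lem:prior}
Let Assumptions~\ref{as:model}--\ref{as:prior} hold. For large $n$:
\begin{enumerate}
\item[(i)] $\Pi(\|m-m_0\|_\infty^2\le C\kappa_n/n)\ge e^{-C\kappa_n}$.
\item[(ii)] For each fixed $A>0$ there is a set $\mathcal M_n$ of ensembles, with $O(\kappa_n/\log n)$ leaves per tree, such that $\Pi(\mathcal M_n^c)\le e^{-A\kappa_n}$. It has a $1/n$-net $\mathcal N_n\subset\mathcal M_n$ in the supremum norm with $\log|\mathcal N_n|\lesssim T\kappa_n\le n\varepsilon_n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
After integrating out $\vartheta$, the splitting coordinates of a tree follow a P\'olya urn. If coordinate $j$ has occurred $n_j$ times in $i$ draws, it is drawn next with probability $(\zeta p^{-\xi}+n_j)/(\zeta p^{1-\xi}+i)$.

(i) Define $\ell$ by $2^{-\ell}=(\log n/n)^{1/(2+d_T)}$ and put $N=2^{\ell d_T}$. Then $N\log n=n2^{-2\ell}$, and $N=o(n)$. Consider one tree from Lemma~\ref{lem:approx}. It has at most $N$ leaves and depth $O(\log n)$. Each of the following has conditional prior probability at least $n^{-C}$: a required decision to split or to stop, a required split point, a required coordinate that has occurred before, and a height within $1/n$ of its target. A coordinate occurs for the first time at most $q$ times, each time with probability at least $n^{-C}p^{-\xi}$. All $T$ trees are therefore matched with probability at least
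\[
\exp\{-CT(N\log n+\log p)\}\ge e^{-C\kappa_n}.
\]
On this event $\|m-m_0\|_\infty\lesssim T^q2^{-\ell}+T/n\lesssim\sqrt{\kappa_n/n}$.

(ii) There are at most $4^l$ binary tree shapes with $l\ge2$ internal nodes. In each, at least $l/2$ internal nodes have depth at least $\lfloor\log_2(l/2)\rfloor$. Hence
\begin{equation}\label{eq:tail}
\Pi(\text{a given tree has $l$ internal nodes})\le4^l\nu^{(l/2)\log_2(l/2)} .
\end{equation}
Let $\bar N=\lceil A'\kappa_n/\log n\rceil$. As $\log\bar N\ge c\log n$, a tree has more than $\bar N$ leaves with probability at most $e^{-cA'\kappa_n}$. A tree with at most $\bar N$ leaves uses at most $2\bar N\le n$ draws from the urn.

If $p>n^{4/(\xi-1)}$, let $\bar s=\lceil A'\kappa_n/\log p\rceil$. Each draw after the first is a new coordinate with conditional probability at most $\zeta p^{1-\xi}$. The first $n$ draws thus contain more than $\bar s$ distinct coordinates with probability at most $(n\zeta p^{1-\xi})^{\bar s}\le p^{-(\xi-1)\bar s/2}\le e^{-cA'\kappa_n}$.

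Let $\mathcal M_n$ consist of the ensembles in which each tree has at most $\bar N$ leaves, has heights in $[-n^2,n^2]$ and, if $p>n^{4/(\xi-1)}$, uses at most $\bar s$ coordinates. Then
\[
\Pi(\mathcal M_n^c)\le T\big(2e^{-cA'\kappa_n}+C\bar Ne^{-cn^2}\big)\le e^{-A\kappa_n}
\]
for large $A'$. To form the net, round all heights to a grid of mesh $c/(nT)$. If $p\le n^{4/(\xi-1)}$, there are at most $n^{C\bar N}$ possibilities for each tree. Otherwise there are at most $p^{\bar s}n^{C\bar N}$, by choosing the set of coordinates first. Both counts are at most $e^{C\kappa_n}$.
\end{proof}

\subsection{A Lower Bound for Arbitrary Box Partitions}

We test an ensemble with random mixed differences. Let $z\in\{0,1,2,\dots\}^q$ have nonempty support $\mathcal A$. Draw $x^0$ uniformly from $[0,1]^q$. Independently for each $j\in\mathcal A$, draw $x_j^1$ uniformly from the dyadic interval of length $2^{-z_j}$ that contains $x_j^0$. For $\sigma\in\{0,1\}^{\mathcal A}$, let the vertex $x^\sigma$ have coordinates $x_j^{\sigma_j}$ for $j\in\mathcal A$ and $x_j^0$ otherwise. Every vertex is uniform on $[0,1]^q$. Put
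\[
\Delta_zg=\sum_{\sigma\in\{0,1\}^{\mathcal A}}(-1)^{\|\sigma\|_1}g(x^\sigma).
\]

\begin{definition}\label{def:nd}
A function $g_0\in\mathcal F$ is nondegenerate if for every positive integer $a$ there is an $a'>0$ such that, for all sufficiently large integers $L$,
\[
\Pr\big(|\Delta_zg_0|\le L^{-a'}2^{-w_{\alpha_s}(z)}\big)\le L^{-a}
\]
for every $s\le T_0$ and every nonzero $z\in\{0,\dots,L\}^q$ supported in $\mathcal S_s$.
\end{definition}

\begin{lemma}\label{lem:lower}
Fix $T$ and a nondegenerate $g_0$. There is a constant $C$ such that the following holds for all large $N$. If each of $g^1,\dots,g^T$ is constant on the cells of some partition of $[0,1]^q$ into at most $N$ axis-parallel boxes, then
\[
\int_{[0,1]^q}\Big|g_0-\sum_{t\le T}g^t\Big|\,dx\ge N^{-1/d_T}(\log N)^{-C}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a set on which the cell shapes are fixed.} Let $\theta=1/(8qT)$. Remove from $[0,1]^q$ every cell, in any of the $T$ partitions, whose volume is below $1/(4TN)$. This removes measure at most $1/4$. From each remaining cell, remove the points whose distance to a face, in some coordinate $j$, is at most $\theta$ times the $j$-th side length. This removes measure at most $2qT\theta=1/4$.

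For a remaining point $x$, let $l_j^t(x)$ be the $j$-th side length of its cell in partition $t$. Put $\rho_j^t(x)=\lceil\log_2(1/l_j^t(x))\rceil$. These are nonnegative integers with
\[
\|\rho^t(x)\|_1\le H:=\log_2(4TN)+q .
\]
The array $(\rho_j^t(x))$ takes at most $(H+1)^{qT}$ values. So it is equal to a fixed array $(\rho_j^t)$ on a set $E$ of remaining points with Lebesgue measure $|E|\ge\frac12(H+1)^{-qT}$.

\emph{Step 2: a scale that no partition resolves.} Put $\ell=(H+1)/d_T$. Since $\|\rho^t/\ell\|_1<d_T$ for all $t$, the boxes $[0,\rho^t]$ do not cover $\ell\bigcup_s\mathcal V_s$. Choose $s$ and an uncovered $v\in\ell\mathcal V_s$, and let $\mathcal A\subset\mathcal S_s$ be its support. For every $t$ there is a coordinate $j(t)\in\mathcal A$ with $v_{j(t)}>\rho^t_{j(t)}$. Define $z_j=\lceil v_j+\log_2(1/\theta)\rceil$ for $j\in\mathcal A$, and $z_j=0$ otherwise. Then
\begin{equation}\label{eq:z}
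w_{\alpha_s}(z)\le\ell+C,\qquad \max_jz_j\le CH,\qquad 2^{-z_{j(t)}}\le\theta\,2^{-\rho^t_{j(t)}}\quad\text{for all }t .
\end{equation}

Suppose that all vertices $x^\sigma$ lie in $E$. By the last inequality in \eqref{eq:z} and the margins removed in Step~1, two vertices that differ only in coordinate $j(t)$ lie in the same cell of partition $t$. Pairing the vertices along this coordinate shows that $\Delta_zg^t=0$. This holds for every $t$, so $\Delta_zg=0$ for $g=\sum_tg^t$.

\emph{Step 3: all vertices lie in $E$ often enough.} For $\mathcal B\subset\mathcal A$, let $G_{\mathcal B}$ be the indicator that $x^\sigma\in E$ for every $\sigma$ supported in $\mathcal B$. Take $j\in\mathcal A\setminus\mathcal B$. Let $\mathcal G_j$ be generated by the dyadic interval containing $x_j^0$ and by all variables in the other coordinates. Given $\mathcal G_j$, the variables $x_j^0$ and $x_j^1$ are i.i.d. Also, $G_{\mathcal B\cup\{j\}}$ is the product of $G_{\mathcal B}$ and its copy with $x_j^1$ in place of $x_j^0$. Hence
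\[
\E\,G_{\mathcal B\cup\{j\}}=\E\big[(\E[G_{\mathcal B}\mid\mathcal G_j])^2\big]\ge(\E\,G_{\mathcal B})^2 .
\]
Starting from $\E\,G_\emptyset=|E|$, we obtain $\E\,G_{\mathcal A}\ge|E|^{2^q}$.

\emph{Step 4: conclusion.} Let $L=\lceil CH\rceil$, with $C$ so large that $L$ exceeds $H+1$ and $\max_jz_j$. With $a=qT2^q+1$, Steps~1--3 show that $\Pr(\Delta_zg=0)\ge2L^{-a}$ for large $N$. By nondegeneracy, with probability at least $L^{-a}$ we have both $\Delta_zg=0$ and $|\Delta_zg_0|>L^{-a'}2^{-w_{\alpha_s}(z)}$. Each vertex is uniform, so
\[
2^q\int|g_0-g|\,dx\ge\E\,|\Delta_z(g_0-g)|\ge L^{-a-a'}2^{-\ell-C}.
\]
Finally, $2^{-\ell}\ge cN^{-1/d_T}$ and $L\lesssim\log N$.
\end{proof}

\begin{lemma}\label{lem:dense}
The nondegenerate functions are dense in $\mathcal F$. If $T_0=1$ and $\alpha_1\ge q$, then $x_1\cdots x_q$ is nondegenerate.
\end{lemma}

\begin{proof}
For $g_0=x_1\cdots x_q$ we have $|\Delta_zg_0|=\prod_{j\in\mathcal A}|x_j^0-x_j^1|\prod_{j\notin\mathcal A}x_j^0$. For $\tau\in(0,1)$, this exceeds $\tau^q2^{-\|z\|_1}$ except with probability $2q\tau$. Since $w_{\alpha_1}(z)=\|z\|_1$, the choice $\tau=L^{-a-1}$ proves the second claim.

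For the first, take any $g^\circ\in\mathcal F$ and $\eta>0$. With independent coefficients $\omega_{s,i}$, uniform on $[-1,1]$, define
\[
g_0=g^\circ+\eta\sum_{s\le T_0}\sum_{i\ge0}\omega_{s,i}\,\frac{2^{-i\alpha_s}}{(1+i)^2}\,\varphi_{s,i},
\qquad \varphi_{s,i}(x)=\prod_{j\in\mathcal S_s}\cos(2\pi2^ix_j).
\]
Since $\|\varphi_{s,i}\|_{C^{\alpha_s}}\lesssim2^{i\alpha_s}$, each component of $g^\circ$ changes by $O(\eta)$ in norm. It suffices to show that $g_0$ is almost surely nondegenerate.

Fix $L$, $s$ and $z$ as in Definition~\ref{def:nd}. Choose $i=z_{(\ua_s+1)}\le L$, so that
\begin{equation}\label{eq:dual}
\alpha_si+\sum_j(z_j-i)_+=w_{\alpha_s}(z).
\end{equation}
The quantity $|\Delta_z\varphi_{s,i}|$ is a product of one factor for each $j\in\mathcal S_s$. We claim that the $j$-th factor is at least $\tau2^{-(z_j-i)_+}$, except with probability $C\sqrt\tau$.

If $j\notin\mathcal A$, the factor is $|\cos(2\pi2^ix_j^0)|$. If $j\in\mathcal A$ and $z_j\le i$, then $2\pi2^ix_j^1$ is uniform modulo $2\pi$ given $x_j^0$. In both cases the claim follows from $\sup_y\Pr(|\cos\Theta-y|\le\tau)\lesssim\sqrt\tau$ for a uniform angle $\Theta$. If $z_j>i$, write $\bar x=(x_j^0+x_j^1)/2$. Since $2^i|x_j^0-x_j^1|\le1/2$, the factor is
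\[
2\,|\sin(2\pi2^i\bar x)|\,\big|\sin\big(\pi2^i(x_j^0-x_j^1)\big)\big|\ge4\,|\sin(2\pi2^i\bar x)|\,2^i|x_j^0-x_j^1| .
\]
The density of $\bar x$ is at most $2$. Hence each of the events $|\sin(2\pi2^i\bar x)|\le\sqrt\tau$ and $|x_j^0-x_j^1|\le\sqrt\tau\,2^{-z_j}$ has probability $O(\sqrt\tau)$, and the claim follows.

Given the vertices and the other coefficients, $\Delta_zg_0$ is affine in $\omega_{s,i}$. By the claim and \eqref{eq:dual}, its slope is at least $\eta(1+L)^{-2}\tau^q2^{-w_{\alpha_s}(z)}$ in absolute value, except with probability $C\sqrt\tau$. Under the joint law of the vertices and the coefficients, therefore,
\[
\Pr\Big(|\Delta_zg_0|\le\eta(1+L)^{-2}\tau^{q+1}2^{-w_{\alpha_s}(z)}\Big)\le C\sqrt\tau .
\]
Take $\tau=L^{-2(a+q+2)}$. By Markov's inequality, the conditional probability of this event given the coefficients exceeds $L^{-a}$ with probability at most $CL^{-q-2}$. A union bound over the at most $T_0(L+1)^q$ pairs $(s,z)$ gives $CL^{-2}$, which is summable in $L$. By the Borel--Cantelli lemma, the condition in Definition~\ref{def:nd} holds almost surely with $a'=2(a+q+2)(q+1)+3$. Intersecting over the positive integers $a$ completes the proof.
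\end{proof}

\end{document}
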